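\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\ind}{\boldsymbol 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\TT}{\mathsf T}
\newcommand{\FF}{\mathscr F}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\allowdisplaybreaks

\title{\textbf{Fractional Brownian limits in volatility change point analysis
for linear parabolic SPDEs with measurement errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
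\maketitle

\begin{abstract}
We study changes in the volatility of a linear parabolic stochastic partial
differential equation in $d$ space dimensions, observed on a space-time grid with
Gaussian measurement errors that dominate the solution at the scale of the grid.
For equations without advection, we construct a test with the optimal detection rate
and an estimator of a single change point. The coefficients, the spectrum of the
driving noise and the error variance are unknown. When the optimal location error is
of larger order than the sampling interval, the estimator is rate optimal, and it
attains the exact local minimax constant if the jump tends to zero.
If the jump tends to zero slowly enough and the spectrum is asymptotically a power law
with damping parameter $\alpha$, the limit log-likelihood ratio is a fractional
Brownian motion with drift. Its Hurst index is $d/(2\alpha)$ truncated to $[1/2,1]$.
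For $\alpha\le d/2$ the estimator is asymptotically normal even for a fixed jump.
With unknown advection, and known $\alpha$ and error variance, we obtain the same
optimal rates.

\begin{center}\textbf{Keywords and phrases}\end{center}
Asymptotic efficiency, change point analysis, fractional Brownian motion,
high frequency spatio-temporal data, measurement errors,
stochastic partial differential equations.
\end{abstract}

\section{Introduction}
Change point analysis, which goes back to Page \cite{Page}, asks whether a system has
changed and when. For small jumps the second question has the same answer in many
models: the log-likelihood ratio converges to a two-sided Brownian motion with
triangular drift. We show that a stochastic partial differential equation (SPDE)
observed with measurement errors has a continuum of different limits, indexed by the
dimension and the smoothness of the driving noise.

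Let $D=(0,1)^d$. We consider
\begin{equation}\label{spde}
\dd X_t(y)=-A_\theta X_t(y)\dd t+\sigma(t)\dd W^Q_t(y),\qquad
-A_\theta=\theta_2\triangle+\theta_1\cdot\nabla+\theta_0,
\end{equation}
on $[0,1]\times D$ with the Dirichlet boundary condition. The eigenvalues of $Q$ are of
order $|l|^{-2\alpha}$, $l\in\mathbb N^d$. With $\Delta=1/N$ and $t_i=i\Delta$, we observe
\begin{equation}\label{obs}
Y_{i,j}=X_{t_i}(j/M)+\eta\,\epsilon_{i,j},\qquad
1\le i\le N,\quad j\in\mathbb M=\{1,\ldots,M-1\}^d,
\end{equation}
where the $\epsilon_{i,j}$ are independent standard normal variables, independent of $X$.

Volatility change points of diffusion processes were estimated by De Gregorio and Iacus
\cite{DI} and Iacus and Yoshida \cite{IY}. For volatility estimation under measurement
errors, see Gloter and Jacod \cite{GJ} and Rei\ss\ \cite{Reiss}, and for change points
in that setting, see Bibinger and Madensoy \cite{BM}. Estimation for SPDEs from exact
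grid data was studied by Bibinger and Trabs \cite{BT}, Chong \cite{Chong} and
Hildebrandt and Trabs \cite{HT}, among others. Rei\ss\ et al.\ \cite{RST} located a
spatial jump of the diffusivity. Pasemann and Rei\ss\ \cite{PR1,PR2} obtained estimators
and lower bounds for drift coefficients of SPDEs under measurement errors.
The closest work is Tonaki et al.\ \cite{TKU}, who tested for changes of $\sigma(t)$ in
\eqref{spde} from exact data. They applied a CUSUM statistic to one coordinate process,
derived its null limit and proved consistency against fixed alternatives. They did not
treat optimality, the location of the change or measurement errors.

Our aim is to determine how small a change can be detected from \eqref{obs}, and how
accurately it can be located. Set
\begin{equation*}
\varepsilon=\eta\,(NM^d)^{-1/2},\qquad K=\varepsilon^{-1/(2+\alpha)} .
\end{equation*}
Spatial frequencies above $K$ are hidden by the errors. We assume that the grid resolves
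the frequency $K$, which is always the case if $\eta$ is fixed and $N\asymp M^2$.
Let $\delta$ be the relative jump of $\sigma^2$, and let $h$ be the optimal location
error. Suppose that $\theta_1=0$, that the eigenvalues of $Q$ are asymptotic to a
multiple of $|l|^{-2\alpha}$, that $K^{-d/2}\ll|\delta|\ll1$ and that $h\gg\Delta$.
We prove that the local log-likelihood ratio converges to $B^H(u)-|u|^{2H}/2$, where
$B^H$ is a two-sided fractional Brownian motion and $H$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}\hline
 & $\alpha<d/2$ & $d/2<\alpha<d$ & $\alpha>d$\\ \hline
$H$ & $1$ (normal limit) & $d/(2\alpha)$ & $1/2$\\
order of $h$ & $|\delta|^{-1}K^{-2-d/2}$ & $\varepsilon|\delta|^{-2\alpha/d}$ &
$\varepsilon\delta^{-2}(1\wedge N\varepsilon)^{d/\alpha-1}$\\ \hline
\end{tabular}
\end{center}
One explicit estimator, which does not use $\alpha$, is asymptotically minimax in all
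three cases. We also show that finitely many coordinate processes can give the optimal
detection rate only if $\alpha>d$. For $\theta_1\ne0$ we prove the optimal rates, with
$\alpha$ and $\eta$ known, but not the limit laws.

The reason for the fractional limit is the following. The errors blur the $l$-th
coordinate process over a time of order $\varepsilon|l|^\alpha$. A shift of the change
point by $h$ thus carries information of order $\delta^2(\beta_l\wedge\beta_l^2)$ in this
coordinate, where $\beta_l=h/(\varepsilon|l|^\alpha)$. For $d/2<\alpha<d$ the sum over $l$
is of order $\delta^2(h/\varepsilon)^{d/\alpha}$. This is an aggregation effect of the kind
found by Granger \cite{Granger} for autoregressions. The limit experiment itself is
known from cusp estimation \cite{Rao,IK,DKKN}. It is also known that indirect observation
changes the rate for locating a jump of a function \cite{Neumann,GTZ}. In those problems
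the exponent comes from a singularity of the signal or of the blurring kernel. Here it
comes from the number of spatial frequencies.

The rest of the paper is arranged as follows. Section \ref{sec2} contains the main
results and Section \ref{sec3} gives examples for $d=1,2$. The proofs are in Section
\ref{sec4}. Appendix \ref{secA} constructs estimators of the nuisance parameters, and
Appendix \ref{secB} treats advection.

\section{Main results}\label{sec2}
We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ independent of $N$ and of all
indices, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\sim b$ if $a/b\to1$.
Let $|\cdot|$ be the Euclidean norm, $1_d=(1,\ldots,1)$, $\kappa=\theta_1/\theta_2$ and
$\phi_l(y)=2^{d/2}\prod_{k=1}^d\sin(\pi l_ky^{(k)})$. The operator $A_\theta$ has the eigenpairs
\begin{equation*}
e_l(y)=\ee^{-\kappa^\TT y/2}\phi_l(y),\qquad
\lambda_l=\theta_2\pi^2|l|^2+\frac{|\theta_1|^2}{4\theta_2}-\theta_0,\qquad l\in\mathbb N^d .
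\end{equation*}
We assume that $\theta_2>0$, that $\lambda_{1_d}>0$, and that $\theta$ lies in a known compact
rectangle $\Theta$. As in \cite{TKU}, $W^Q_t=\sum_l\gamma_l^{-\alpha/2}w_l(t)e_l$ with independent
standard Brownian motions $w_l$, an arbitrary sequence $\gamma_l\asymp|l|^2$ and
$\alpha\in[0,\infty)\cap(d/2-1,\infty)$. Then $X_t=\sum_lx_l(t)e_l$, where
\begin{equation*}
\dd x_l(t)=-\lambda_lx_l(t)\dd t+\sigma(t)\gamma_l^{-\alpha/2}\dd w_l(t).
\end{equation*}
We write the volatility as
\begin{equation*}
\sigma(t)^2=\sigma_0^2\,(1+\delta g(t)),
\end{equation*}
where $g$ is a step function that vanishes near $0$. The quantities $\theta$, $\alpha$,
$\gamma_l$ and $\sigma_0>0$ are fixed. The quantities $M$, $\eta>0$ and $\delta$ may depend on
$N$, and all limits are taken as $N\to\infty$. We assume that $\delta$ is bounded and that
$1+\delta g$ is bounded away from zero. The following conditions are in force throughout.
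\begin{description}
\item[{[A1]}] The $x_l(0)$ are independent, possibly degenerate, Gaussian variables with a fixed
law. They are independent of $W^Q$, and $\sup_l\lambda_l^{1+\alpha}\EE[x_l(0)^2]<\infty$.
\item[{[A2]}] $N=O(M^2)$, $\eta=O(1)$, and $K^2=O(N^\rho)$ for some $\rho<1$.
\end{description}
\begin{rmk}
[A1] covers $X_0=0$ and the stationary initial law. For fixed $\eta$, [A2] means that
$N^{1/2}\lesssim M\lesssim N^{(1+\alpha)/d-c}$ for some $c>0$. This range always contains
$M\asymp N^{1/2}$.
\end{rmk}

\emph{Except in Subsection \ref{sec2-4} and Appendix \ref{secB}, we assume that $\theta_1$ is
known to be zero.} We define the approximate coordinate processes
\begin{equation*}
\wh x_{l,i}=M^{-d}\sum_{j\in\mathbb M}Y_{i,j}\,\phi_l(j/M),\qquad l\in\mathbb M .
\end{equation*}
Let $L=M\wedge\sqrt N$ and $\mathbb K=\{l\in\mathbb N^d:|l|<L\}$. For $l\in\mathbb K$ and
$\delta=0$, the sequence $\wh x_l$ is close to an autoregression with coefficient $a_l$ and
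innovation variance $s_l$, observed with errors of variance $v$, where
\begin{equation*}
a_l=\ee^{-\lambda_l\Delta},\qquad s_l=\sigma_0^2\gamma_l^{-\alpha}\frac{1-a_l^2}{2\lambda_l},\qquad
v=\frac{\eta^2}{M^d}=N\varepsilon^2 .
\end{equation*}
The Wiener filter for its innovations has the transfer function
\begin{equation}\label{P}
P_l(\omega)=\frac{s_l}{s_l+v|1-a_l\ee^{\ii\omega}|^2}=\sum_{j\in\mathbb Z}p_l(j)\ee^{\ii j\omega}.
\end{equation}
We define
\begin{equation*}
V_l(k)=\frac12\sum_{i,j=1}^kp_l(i-j)^2,\qquad I_l=\frac N2\sum_{j\in\mathbb Z}p_l(j)^2,\qquad
V=\sum_{l\in\mathbb K}V_l,\qquad I=\sum_{l\in\mathbb K}I_l .
\end{equation*}
Proposition \ref{prop2} below shows that $V(k)$ is asymptotically the Fisher information for a
relative change of $\sigma^2$ on $k$ consecutive sampling intervals. By Lemma \ref{lemV} below,
\begin{equation}\label{Iorder}
I\asymp\begin{cases}
K^{d+2}, & \alpha<d,\\
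\varepsilon^{-1}\log N, & \alpha=d,\\
\varepsilon^{-1}(1\wedge N\varepsilon)^{1-d/\alpha}, & \alpha>d.
\end{cases}
\end{equation}

Let $n_0=\lceil N/\log N\rceil$. Appendix \ref{secA} defines estimators $\wh K$, $\wh v$,
$\wh a_l$ and $\wh s_l$ from the first $2n_0$ observation times. For $|j|\le n_0$, let $\wh p_l(j)$
be the coefficient in \eqref{P} computed from $\wh v,\wh a_l,\wh s_l$, and put $\wh p_l(j)=0$
otherwise. With $\mathbb L=\{l:|l|\le\wh K\log\log N\}$ and $\mathbb I=\{4n_0+1,\ldots,N-n_0\}$,
we set, for $i\in\mathbb I$,
\begin{equation}\label{xi}
\begin{gathered}
\wh u_{l,j}=\wh x_{l,j}-\wh a_l\wh x_{l,j-1},\qquad
Z_{l,i}=\wh s_l^{\,-1/2}\sum_j\wh p_l(i-j)\,\wh u_{l,j},\\
\xi_i=\frac12\sum_{l\in\mathbb L}Z_{l,i}^2,\qquad
\wh I=\frac N2\sum_{l\in\mathbb L}\sum_j\wh p_l(j)^2 .
\end{gathered}
\end{equation}
None of these quantities uses $\theta_0,\theta_2,\alpha,\gamma_l,\sigma_0,\delta$ or $\eta$.

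\subsection{Volatility change point detection}
We test $H_0:\delta=0$ against $H_1:\delta\ne0$. Here $g$ is a fixed step function with
$\|g\|_{L^2}>0$ and any number of jumps. With $n=N-5n_0$, the test statistic is
\begin{equation*}
T_N=\wh I^{-1/2}\max_{1\le k\le n}\biggl|\sum_{i=1}^k\xi_{4n_0+i}-\frac kn\sum_{i=1}^n\xi_{4n_0+i}\biggr|.
\end{equation*}
Let $B^\circ$ be a Brownian bridge, let $\Phi$ be the standard normal distribution function,
and put $G(t)=\int_0^tg(s)\dd s$.

\begin{thm}\label{th1}
Assume [A1], [A2] and $\theta_1=0$.
\begin{enumerate}
\item[(i)] If $\delta\sqrt I\to c\in\mathbb R$, then
$T_N\dto\sup_{t\in[0,1]}|B^\circ(t)+c\,(G(t)-tG(1))|$.
In particular, $T_N\dto\sup_t|B^\circ(t)|$ under $H_0$.
\item[(ii)] If $\delta^2I\to\infty$, then $T_N\pto\infty$.
\item[(iii)] If $\delta\sqrt I\to c\in\mathbb R$, then the two error probabilities of any test add up
to at least $2\Phi(-|c|\,\|g\|_{L^2}/2)+o(1)$, even if all other parameters are known. For tests
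that use $\wh x_l$ only for $l$ in a fixed finite set $F$, this holds with $I$ replaced by
$\sum_{l\in F}I_l\asymp N\wedge\varepsilon^{-1}$.
\end{enumerate}
\end{thm}
\begin{rmk}
The optimal detection rate is therefore $I^{-1/2}$. By \eqref{Iorder}, the information in finitely
many $\wh x_l$ is of the order of $I$ if and only if $\alpha>d$ and $N\varepsilon\gtrsim1$.
\end{rmk}

\subsection{Volatility change point estimation}
We now consider a single change under the following condition.
\begin{description}
\item[{[B]}] $g=\ind_{[\tau,1]}$, where $\tau=\tau_N\in[2\tau_0,1-2\tau_0]$ for a known
$\tau_0\in(0,1/4)$. Moreover, $\delta^2I\to\infty$ and $\delta^2V(1)\to0$.
\end{description}
We write $\PP_\tau$ for the law of the data, and define
\begin{equation*}
k_N=\min\{k:\delta^2V(k)\ge1\},\qquad h=k_N\Delta .
\end{equation*}
By Lemma \ref{lemV}, the two limits in [B] are equivalent to $h\to0$ and $k_N\to\infty$, and they
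imply $\delta^2V(k_N)\to1$. Thus [B] says that the change is detectable and that $h\gg\Delta$.

Let $\ol\xi_-$ and $\ol\xi_+$ be the averages of $\xi_i$ over the $i\in\mathbb I$ with $t_i\le\tau_0$
and $t_i\ge1-\tau_0$, respectively. Put $\wh\delta=N(\ol\xi_+-\ol\xi_-)/\wh I$ and
\begin{equation*}
\mathcal L(i)=\wh\delta\sum_{j\in\mathbb I,\,j>i}\Bigl(\xi_j-\frac{\ol\xi_-+\ol\xi_+}2\Bigr),\qquad
\wh\tau=\Delta\mathop{\mathrm{argmax}}_{i\in\mathbb I}\mathcal L(i),\qquad
\wt\tau=\frac{\sum_{i\in\mathbb I}t_i\,\ee^{\mathcal L(i)}}{\sum_{i\in\mathbb I}\ee^{\mathcal L(i)}} .
\end{equation*}

\begin{thm}\label{th2}
Assume [A1], [A2], [B] and $\theta_1=0$. Then $\wh\tau-\tau=O_p(h)$ and $\wt\tau-\tau=O_p(h)$.
There is $c>0$ such that every estimator $T$, even one that knows all parameters except $\tau$,
satisfies
\begin{equation*}
\liminf_{N\to\infty}\max_{\tau'\in\{\tau,\tau+2ch\}}\PP_{\tau'}(|T-\tau'|\ge ch)\ge\frac14 .
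\end{equation*}
\end{thm}

For the limit laws we use one more condition.
\begin{description}
\item[{[C]}] $\delta\to0$, and $\delta^2V(\lfloor uk_N\rfloor)$ converges to a limit $\mathcal V(u)$
for each $u\ge0$.
\end{description}
By Lemma \ref{lemV}-(2) and Helly's theorem, the second part always holds along subsequences.
The limit is continuous and satisfies $u\wedge u^2\le\mathcal V(u)\le u\vee u^2$.
Let $\mathcal W$ be the continuous centered Gaussian process on $\mathbb R$ with $\mathcal W(0)=0$ and
$\EE[(\mathcal W(u)-\mathcal W(u'))^2]=\mathcal V(|u-u'|)$. We set
\begin{equation*}
\mathcal Z(u)=\exp\Bigl(\mathcal W(u)-\frac{\mathcal V(|u|)}2\Bigr),\qquad
\wh u=\mathop{\mathrm{argmax}}_{u\in\mathbb R}\mathcal Z(u),\qquad
\wt u=\frac{\int u\,\mathcal Z(u)\dd u}{\int\mathcal Z(u)\dd u}.
\end{equation*}
For a fixed $\tau^*\in(2\tau_0,1-2\tau_0)$, the local asymptotic risk of an estimator $T$ is
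\begin{equation*}
\mathcal R(T)=\lim_{z\to\infty}\limsup_{N\to\infty}\sup_{|\tau-\tau^*|\le zh}
\EE_\tau\bigl[h^{-2}(T-\tau)^2\wedge4z^2\bigr].
\end{equation*}

\begin{thm}\label{th3}
Assume [A1], [A2], [B], [C] and $\theta_1=0$.
\begin{enumerate}
\item[(i)] Under $\PP_\tau$, the finite dimensional distributions of
$u\mapsto\dd\PP_{\tau+uh}/\dd\PP_\tau$ converge to those of $\mathcal Z$.
\item[(ii)] $(\wh\tau-\tau)/h\dto\wh u$ and $(\wt\tau-\tau)/h\dto\wt u$.
\item[(iii)] $\mathcal R(T)\ge\mathcal R(\wt\tau)=\EE[\wt u^2]$ for every estimator $T$, even one that
knows all parameters except $\tau$. The constant $\EE[\wt u^2]$ is finite.
\end{enumerate}
\end{thm}

\subsection{The Hurst index of the limit}
If $\mathcal V(u)=u^{2H}$, then $\mathcal W$ is the fractional Brownian motion $B^H$. For $H=1$ it is a
random straight line, and $\wh u=\wt u$ is standard normal.

\begin{thm}\label{th4}
Assume [A2], [B] and $\delta\to0$. Then [C] holds with $\mathcal V(u)=u^{2H}$ in each of the following cases.
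\begin{enumerate}
\item[(i)] If $\alpha\ge d$ or $\delta^2K^d\to0$, then $H=1/2$. If in addition $\alpha\ne d$, then
$h\sim1/(\delta^2I)$.
\item[(ii)] If $d/2<\alpha<d$, $\delta^2K^d\to\infty$ and $\gamma_l/|l|^2\to\gamma$ as $|l|\to\infty$, then
\begin{equation*}
H=\frac d{2\alpha},\qquad
h\sim\frac{\varepsilon\gamma^{\alpha/2}}{2\sigma_0}
\biggl(\frac{2^{d+4}(2H-1)\,\Gamma(1+d/2)}{\pi^{d/2}\,\Gamma(2-2H)\,\delta^2}\biggr)^{1/(2H)} .
\end{equation*}
\item[(iii)] If $\alpha\le d/2$ and $\delta^2K^d\to\infty$, then $H=1$. Moreover,
$h\asymp|\delta|^{-1}K^{-2-d/2}$ for $\alpha<d/2$, and
$h\asymp\varepsilon|\delta|^{-1}(\log(\delta^2K^d))^{-1/2}$ for $\alpha=d/2$.
\end{enumerate}
\end{thm}

In the last case the limit is normal even if the jump does not shrink.

\begin{thm}\label{th5}
Assume [A1], [A2], [B], $\theta_1=0$ and $\alpha\le d/2$, and let $\delta\ne0$ be fixed. Put
\begin{equation*}
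\varsigma_N^2=\frac{\sum_{l\in\mathbb K}p_l(0)^2(1+\delta P_l(0)/4)^2}{\sum_{l\in\mathbb K}p_l(0)^2}.
\end{equation*}
Then $h$ has the order given in Theorem \ref{th4}-(iii), and both $(\wh\tau-\tau)/(\varsigma_Nh)$ and
$(\wt\tau-\tau)/(\varsigma_Nh)$ converge in distribution to $\mathrm N(0,1)$.
\end{thm}

\subsection{Unknown advection}\label{sec2-4}
For $\theta_1\ne0$ the eigenfunctions are unknown, and the errors in different coordinates are
correlated. We define $V$, $I$ and $h$ by the same formulas. We compute $T_N$, $\wh\tau$ and $\wt\tau$
from the modification of \eqref{xi} given in Appendix \ref{secB}.

\begin{thm}\label{th6}
Assume [A1] and [A2]. Let $\theta\in\Theta$ be unknown, and let $\alpha$ and $\eta$ be known.
Then $T_N=O_p(1)$ under $H_0$, and $T_N\pto\infty$ if $\delta^2I\to\infty$. If $\delta^2I=O(1)$, no test
has both error probabilities tending to zero. Under [B], the conclusions of Theorem \ref{th2} hold.
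\end{thm}

\begin{rmk}
We do not obtain limit laws for $\theta_1\ne0$, and we do not claim an optimal constant for a fixed jump.
\end{rmk}

\section{Examples}\label{sec3}
In this section $\theta_1=0$, $\eta$ is fixed, $N\asymp M^2$ and $\gamma_l=\lambda_l$.

\subsection{Linear parabolic SPDEs with $d=1$}
Here $\varepsilon\asymp N^{-3/4}$ and $K\asymp N^{3/(8+4\alpha)}$, and $V(1)\to0$ for every $\alpha\ge0$.
Consider first space-time white noise, that is, $\alpha=0$. The optimal detection rate is $N^{-9/16}$,
whereas finitely many coordinate processes cannot improve on $N^{-3/8}$. A fixed jump is located at
the optimal rate $N^{-15/16}$, with a normal limit.

For $1/2<\alpha<1$ and $K^{-1/2}\ll|\delta|\ll1$, we have $H=1/(2\alpha)$ and
$h\asymp N^{-3/4}|\delta|^{-2\alpha}$. Every Hurst index in $(1/2,1)$ thus occurs in one space dimension.

\subsection{Linear parabolic SPDEs with $d=2$}
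Let $\alpha\in(0,2)$, as in \cite{TKU}. Here $\varepsilon\asymp N^{-1}$ and $K\asymp N^{1/(2+\alpha)}$.
The optimal detection rate is $K^{-2}$, whereas finitely many coordinate processes cannot improve on
$N^{-1/2}$. For $K^{-2}\ll|\delta|\ll K^{-1}$ the limit is Brownian. For $1<\alpha<2$ and
$K^{-1}\ll|\delta|\ll1$, we have $H=1/\alpha$ and $h\asymp N^{-1}|\delta|^{-\alpha}$. For $\alpha<1$ and
$K^{-1}\ll|\delta|\ll K^{\alpha-1}$ the limit is normal.

\section{Proofs}\label{sec4}
We use the following notation.
\begin{enumerate}
\item $\|\cdot\|_2$ and $\|\cdot\|_{\mathrm{op}}$ are the Frobenius and operator norms. Symmetric matrices
are ordered as quadratic forms.
\item The spectral density of a stationary sequence with autocovariance $c(j)$ is $\sum_jc(j)\ee^{\ii j\omega}$,
$|\omega|\le\pi$. An inequality between spectral densities implies the same inequality between covariance matrices.
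\item $O(N^{-\infty})$ means $O(N^{-p})$ for every $p$. By [A2], each of $K$, $M$ and $1/\varepsilon$ lies between
two positive powers of $N$.
\item $F_l=s_l+v(1-a_l)^2$ and $\mu_l=P_l(0)=s_l/F_l$. The number $b_l\in(0,1)$ solves $b_l^2/(1-b_l)=F_l/(va_l)$.
\item $r=K^{-1-d/2}\log N+K^2/N$ and $\nu=(K^2/N)^{2+\alpha}$. Both are $O(N^{-c})$ for some $c>0$.
\item $\FF$ is generated by $X_0$ and by the Brownian motions and errors up to time $t_{2n_0}$.
For an interval $J\subset\mathbb I$, we put $S_J=\sum_{i\in J}\xi_i$.
\end{enumerate}

\subsection{Proof of Theorem \ref{th1}}
We first prove two propositions, which are also used for the other theorems. The first describes the
statistic. The symmetry of $\psi$ in it is what allows us to locate a change more accurately than the
width of the filters.

\begin{prop}\label{prop1}
Let $g$ be a fixed step function or as in [B]. There are events in $\FF$, with probability tending to one,
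on which the following statements hold conditionally on $\FF$. They are uniform over these events and over
intervals $J\subset\mathbb I$ of any length $k$.
\begin{enumerate}
\item[(a)] $\wh I\sim I$. There is an even sequence $\psi\ge0$, nonincreasing in $|j|$ and zero for $|j|>n_0$,
such that $\wt V(k):=\sum_{i,j=1}^k\psi(i-j)\sim V(k)$ uniformly in $k\ge1$. In particular,
$\Psi:=\sum_j\psi(j)\sim\Delta I$.
\item[(b)] There is a number $c_N$, not depending on $J$, such that
\begin{equation*}
\EE[S_J]=kc_N+\delta\sum_{i\in J}\sum_j\psi(i-j)g(t_j)+O\bigl(|\delta|V(k)/k+k\Delta E_N\bigr),
\end{equation*}
where $E_N=|\delta|(K^{1+d/2}\log N+IK^2/N)+(\log N)^{d+2}$.
\item[(c)] $\var[S_J]\lesssim V(k)$, and $\var[S_J]\sim V(k)$ if $\delta\to0$.
\item[(d)] The array $(Z_{l,i})$ is Gaussian, and its covariance matrix has bounded operator norm.
The part of $S_J$ that is linear in $Z-\EE[Z]$ has variance $o(V(k))$.
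\end{enumerate}
\end{prop}

The second proposition describes the likelihood. Let $\Sigma$ be the covariance matrix of $(\wh x_{l,i})$
for $\delta=0$. For a time interval $U$, let $\Sigma_U$ be the part of $\Sigma$ generated by the Brownian
increments in $U$, and put $\mathsf G_U=\Sigma^{-1/2}\Sigma_U\Sigma^{-1/2}$. This matrix is additive in $U$,
and $0\le\mathsf G_U\le\mathrm{Id}$. The mean of the data does not depend on $\sigma(\cdot)$.

\begin{prop}\label{prop2}
Fix $c>0$. Then $\|\mathsf G_U\|_2^2/2\sim V(k)$, uniformly over $k\ge1$ and intervals $U\subset[c,1-c]$
that consist of $k$ sampling intervals.
\end{prop}

\begin{proof}[\bf Proof of Proposition \ref{prop1}]
We work on the event of Proposition \ref{propA} below. On it,
\begin{equation}\label{ahat}
|\wh a_l-a_l|\lesssim\min\bigl\{1-a_l,\ r(1-a_l)+\Delta,\ r\Delta(K^2+|l|^2)\bigr\},\qquad l\in\mathbb L .
\end{equation}

\textbf{Step 1:} We show (a). The denominator in \eqref{P} equals $F_l+4va_l\sin^2(\omega/2)$.
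By \eqref{ahat} and \eqref{orders} below, $v|(1-\wh a_l)^2-(1-a_l)^2|\lesssim rF_l$. Since also $\wh s_l\sim s_l$,
$\wh v\sim v$ and $\wh a_l\sim a_l$, the plug-in version of $P_l$ is $(1+o(1))P_l$ uniformly in $l$ and $\omega$.
Its Fourier coefficients decay at an exponential rate $\gtrsim\Delta K^2$, so truncation at $n_0$ changes it by
$O(N^{-\infty})$. As $P_l$ is bounded below by a power of $N$, we obtain
\begin{equation}\label{Phat}
\wh P_l(\omega):=\sum_j\wh p_l(j)\ee^{\ii j\omega}\sim P_l(\omega).
\end{equation}
Put $\psi(j)=\frac12\sum_{l\in\mathbb L}(s_l/\wh s_l)\wh p_l(j)^2$. The number $2V_l(k)$ is the squared Frobenius
norm of the $k\times k$ Toeplitz matrix of $P_l$. Hence \eqref{Phat}, Lemma \ref{lemG}-(1) and Lemma
\ref{lemV}-(4) give $\wt V\sim V$. Letting $k\to\infty$ gives $N\Psi\sim I$, and clearly $\wh I\sim N\Psi$.

\textbf{Step 2:} Keep the estimators fixed, and replace $X_{t_{2n_0}}$ by an independent variable with the
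invariant law for $\sigma_0$. Denote the resulting statistics by $Z^\circ$ and $S_J^\circ$.
The sequences $Z_l^\circ$ are independent, centered and Gaussian. We show (c) for them.

For $\delta=0$ they are stationary. By Lemma \ref{lemZ} and \eqref{Phat}, $Z_l^\circ$ has the spectral density
\begin{equation*}
\frac{\wh P_l^2}{\wh s_l}\,|1-\wh a_l\ee^{\ii\omega}|^2
\biggl(\frac{s_l}{|1-a_l\ee^{\ii\omega}|^2}+v(1+O(\nu))\biggr)
=(1+o(1))\,P_l\,\frac{|1-\wh a_l\ee^{\ii\omega}|^2}{|1-a_l\ee^{\ii\omega}|^2}.
\end{equation*}
By \eqref{ahat}, the last ratio is $1+O(r+(|l|^2+N|\omega|)^{-1})$. The spectral density is therefore
$O(P_l)$ everywhere, and it is $(1+o(1))P_l$ unless $|l|\le\log N$ and $|\omega|\le\Delta\log N$.
The exceptional set contributes $O(\Delta\log N)$ to each covariance, for $O((\log N)^d)$ values of $l$.

Let $\Gamma_J^\circ$ be the covariance matrix of $(Z^\circ_{l,i})_{l\in\mathbb L,i\in J}$, so that
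$\var[S_J^\circ]=\|\Gamma_J^\circ\|_2^2/2$. The exceptional set changes $\|\Gamma_J^\circ\|_2$ by
$O(k\Delta(\log N)^{1+d/2})$. This is $o(V(k)^{1/2})$ because $V(k)\gtrsim kN^{-1/2}$. Thus
$\var[S_J^\circ]\sim V(k)$ for $\delta=0$. For general $\delta$, the matrix $\Gamma_J^\circ$ lies between
$\min(1+\delta g)$ and $\max(1+\delta g)$ times its value at $\delta=0$. This gives (c) and
$\|\Gamma_J^\circ\|_{\mathrm{op}}\lesssim1$.

\textbf{Step 3:} We show (b) for $S_J^\circ$, with $c_N$ the mean of $\xi_i^\circ$ for $\delta=0$.
The $j$-th innovation of $x_l$ has variance $s_l(1+\delta g_{l,j})$, where $g_{l,j}$ is a weighted average of $g$
over $[t_{j-1},t_j]$. Its coefficient in $Z_{l,i}^\circ$ is $\wh s_l^{\,-1/2}(\wh p_l+q_l)(i-j)$, where
\begin{equation*}
q_l(j)=(a_l-\wh a_l)\sum_{j'\ge1}\wh p_l(j-j')\,a_l^{j'-1}.
\end{equation*}
Since $\|\wh p_l\|_{\ell^1}\lesssim\mu_l$, we have $\|q_l\|_{\ell^\infty}\lesssim\mu_l|\wh a_l-a_l|$ and, by \eqref{ahat},
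$\|q_l\|_{\ell^1}\lesssim\mu_l$. Hence
\begin{equation}\label{asym}
\sum_j\bigl|(\wh p_l+q_l)(j)^2-\wh p_l(j)^2\bigr|\lesssim\mu_l^2\,r\Delta(K^2+|l|^2).
\end{equation}
By \eqref{orders}, the sum of \eqref{asym} over $l$ is $O(r\Delta K^{d+2})$. The aliasing term $z_l$ of Lemma
\ref{lemZ} changes the variance of $Z_{l,i}^\circ$ by $O(|\delta|\nu p_l(0))$ in comparison with $\delta=0$, and
$\sum_lp_l(0)\asymp\Delta I$. These two errors together contribute $O(\Delta E_N)$ for each $i$.

Finally, $g_{l,j}=g(t_j)$ except for boundedly many $j$. Each exception contributes at most a multiple of
$|\delta|\sum_{|j|\le k}\psi(j)\le|\delta|\wt V(2k)/k\lesssim|\delta|V(k)/k$. This gives (b) for $S_J^\circ$.

\textbf{Step 4:} We return to $Z$. Write $Z=Z'+\ol Z$ and $Z^\circ=Z'+\ol Z^\circ$, where the second terms are
the contributions of the value at time $t_{2n_0}$. Then $\ol Z=\EE[Z|\FF]$, and $\ol Z^\circ$ is independent of $Z'$.
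The filter uses only the times $t_j$ with $j\ge3n_0$. By \eqref{ahat},
\begin{equation*}
\ol Z_{l,i}^2\lesssim s_l^{-1}(1-a_l)^2a_l^{2n_0}x_l(t_{2n_0})^2
\lesssim\Delta\lambda_l\ee^{-2\lambda_l/\log N}\cdot\lambda_l^{1+\alpha}x_l(t_{2n_0})^2,
\end{equation*}
up to an aliasing term that is $O(N^{-\infty})$ in mean. The sum of the right-hand side over $l$ has
unconditional mean $O(\Delta(\log N)^{1+d/2})$. By Markov's inequality, we may shrink our event so that
$\sum_l\ol Z_{l,i}^2$ and $\sum_l\EE[(\ol Z^\circ_{l,i})^2]$ are at most $\Delta(\log N)^{d+2}$ for all $i$.

Put $\beta=k\Delta(\log N)^{d+2}$, and let $\Gamma_J'\le\Gamma_J^\circ$ be the covariance matrix of $Z'$ on $J$.
Then $|\EE[S_J]-\EE[S_J^\circ]|\le\beta$ and
$\|\Gamma_J^\circ-\Gamma_J'\|_2\le\mathrm{tr}(\Gamma_J^\circ-\Gamma_J')\le\beta$. The linear part of $S_J$ has
variance $O(\beta)$. Since $\beta+\beta^2=o(V(k))$, the assertions (b)--(d) follow.
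\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
By Lemma \ref{lemZ}, all matrices are block diagonal in $l$. Write $\Sigma_U=\Sigma_U^x+\Sigma_U^z$ according to
the first two terms of \eqref{alias}. The $l$-th block of $\Sigma_U^z$ has operator norm
$O((|l|\vee L)^{-2-2\alpha})$ and trace $O(k(|l|\vee L)^{-2-2\alpha})$. Since $\Sigma\ge v\,\mathrm{Id}$,
\begin{equation*}
\|\Sigma^{-1/2}\Sigma_U^z\Sigma^{-1/2}\|_2^2\lesssim\frac k{v^2}\sum_l(|l|\vee L)^{-4-4\alpha}
\lesssim kK^d(K^2/N)^{4+2\alpha-d/2}.
\end{equation*}
This is $o(V(k))$, because $V(k)\ge kV(1)\gtrsim kK^d(K^2/N)^2$.

It remains to treat $\Sigma_U^x$ for $l\in\mathbb K$. By Lemma \ref{lemG}-(1), removing $z_l$ from $\Sigma$ changes
the norm by a factor $1+O(\nu)$. We then apply the invertible map
$(\wh x_{l,i})_i\mapsto(\wh x_{l,1},\wh x_{l,2}-a_l\wh x_{l,1},\ldots)$, which leaves the norm unchanged.
The block of $\Sigma_U^x$ becomes $s_l$ times the projection onto $k$ consecutive coordinates. The block of $\Sigma$
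becomes a tridiagonal matrix $\mathsf B\ge s_l\mathrm{Id}$. Except for the first and the last, its rows have the
entries $(-va_l,\ s_l+v(1+a_l^2),\ -va_l)$.

By \eqref{P}, the vector $\mathsf B\,p_l(\cdot-j)$ equals $s_l$ times the $j$-th unit vector, except in these two rows.
There the discrepancy is $O(N^{-\infty})$ for $t_j\in U$, since $b_lN\gtrsim K^2$. Hence
$s_l(\mathsf B^{-1})_{ij}=p_l(i-j)+O(N^{-\infty})$, and the squared norm of the block is $2V_l(k)+O(N^{-\infty})$.
Summing over $l$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th1}]
Let $\mathcal S(t)=I^{-1/2}\sum_{i\le nt}(\xi_{4n_0+i}-c_N)$. We have $E_N=o(|\delta|I+\sqrt I)$, $V(k)/k\le\Delta I$
and $n_0=o(N)$. Proposition \ref{prop1}-(a), (b) thus give, uniformly in $t$,
\begin{equation*}
\EE[\mathcal S(t)|\FF]=\delta\sqrt I\,(G(t)+o(1))+o(1).
\end{equation*}
By Proposition \ref{prop1}-(c) and Lemma \ref{lemG}-(3), the centered process is tight. Since $g$ is not constant,
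(ii) follows. In case (i) we have $\delta\to0$, so the variance of $\mathcal S(t)-\mathcal S(t')$ tends to $|t-t'|$.
By Proposition \ref{prop1}-(d) and Lemma \ref{lemG}-(2), the centered process converges to a Brownian motion.
The continuous mapping theorem gives (i).

For (iii), we let the observations continue up to time $2$, with $g=0$ after time $1$. This can only make the
problem easier. The proof of Proposition \ref{prop2} then applies to $U\subset[c',2-c']$, and it gives
$\|\mathsf G_U\|_2^2/2\sim I|U|$ for each fixed interval $U$. By polarization, $\mathrm{tr}(\mathsf G_U\mathsf G_{U'})=o(I)$
for disjoint intervals.

Write $g=\sum_qg_q\ind_{U_q}$. The whitened data have covariance $\mathrm{Id}+\mathsf G$ with
$\mathsf G=\delta\sum_qg_q\mathsf G_{U_q}$. Here $\|\mathsf G\|_{\mathrm{op}}\to0$ and
$\|\mathsf G\|_2^2/2\to c^2\|g\|_{L^2}^2$. Lemma \ref{lemG}-(2) and the Neyman--Pearson lemma give the bound.
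For a finite set $F$ we keep only the blocks $l\in F$. Their aliasing terms contribute $O(k\nu^2)=o(V_l(k))$,
so the same argument applies.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\textbf{Step 1:} Let $\Lambda=V(k_N)/h\sim1/(\delta^2h)$. We show
\begin{equation}\label{small}
\sqrt I+E_N=o(|\delta|\Lambda).
\end{equation}
By Lemma \ref{lemV}-(3), $\Lambda\gtrsim I(1\wedge K^2h)$. Hence $\delta^2\Lambda^2\sim\Lambda/h\gtrsim I(h^{-1}\wedge K^2)$,
which gives $(\log N)^{d+2}\lesssim\sqrt I=o(|\delta|\Lambda)$. Since $Nh\to\infty$, we also have $IK^2/N=o(\Lambda)$.
Finally, $\Lambda\gtrsim1/h$ and $I\gtrsim K^{d+2}$ imply $\Lambda\gtrsim I\wedge(IK^2)^{1/2}\gtrsim K^{2+d/2}$.
This proves \eqref{small}.

\textbf{Step 2:} We expand $\mathcal L$, conditionally on $\FF$. By Proposition \ref{prop1} and \eqref{small},
\begin{equation*}
\ol\xi_-=c_N+o_p(|\delta|\Delta\Lambda),\qquad\ol\xi_+=c_N+\delta\Psi+o_p(|\delta|\Delta\Lambda).
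\end{equation*}
Since $\Lambda\le I$, it follows that $\wh\delta/\delta\pto1$. Let $i^*$ be the last index with $t_{i^*}<\tau$.
Because $\psi$ is even,
\begin{equation*}
\sum_{j>i^*}\psi(i-j)-\frac\Psi2=\pm\frac12\sum_{|j|\le q}\psi(j),
\end{equation*}
with the plus sign for $i=i^*+1+q$ and the minus sign for $i=i^*-q$, where $q\ge0$.
The sum of the right-hand side over $0\le q<k$ is $\pm\wt V(k)/2$.

For $k\ge0$, let $\mathcal W_N(k/k_N)=-\delta(S_J-\EE[S_J])$ with $J=(i^*,i^*+k]$, and let
$\mathcal W_N(-k/k_N)=\delta(S_J-\EE[S_J])$ with $J=(i^*-k,i^*]$. We interpolate linearly. Then, uniformly in $k$
with $i^*+k\in\mathbb I$,
\begin{equation}\label{exp}
\frac\delta{\wh\delta}\bigl(\mathcal L(i^*+k)-\mathcal L(i^*)\bigr)
=\mathcal W_N(k/k_N)-\frac{\delta^2}2\wt V(|k|)+o_p\bigl(1+\delta^2V(|k|)\bigr).
\end{equation}
Indeed, the errors are $O(\delta^2V(|k|)/|k|)$ and $o_p(|k|\delta^2\Delta\Lambda)=o_p(|k|/k_N)$. Both have the stated order,
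because $V(k)/k$ is nondecreasing, $\delta^2V(k_N)\to1$ and $k_N\to\infty$.

\textbf{Step 3:} By Lemma \ref{lemG}-(3) and Lemma \ref{lemV}-(2), we have for each $c>0$ and all $q\ge0$
\begin{equation*}
\PP\Bigl(\max_{|u|\le2^{q+1}}|\mathcal W_N(u)|>c\,\delta^2V(2^qk_N)\Bigr)\lesssim\bigl(\delta^2V(2^qk_N)\bigr)^{-2}\le4^{-q}.
\end{equation*}
Combining this with \eqref{exp}, we find $c'>0$ such that, for every $z\ge1$,
\begin{equation}\label{tail}
\PP\bigl(\mathcal L(i^*+k)-\mathcal L(i^*)\le-c'|k|/k_N\text{ for all }|k|\ge zk_N\bigr)\ge1-Cz^{-2}-o(1).
\end{equation}
In addition, $\max_{|k|\le k_N}|\mathcal L(i^*+k)-\mathcal L(i^*)|=O_p(1)$. These two facts give $\wh\tau-\tau=O_p(h)$ and
$\wt\tau-\tau=O_p(h)$.

\textbf{Step 4:} We prove the lower bound. Under $\PP_\tau$ the covariance matrix is
$\Sigma^\tau=\Sigma+\delta\Sigma_{[\tau,1]}$. It lies between $\Sigma$ and $(1+\delta)\Sigma$. For $U=[\tau,\tau+2ch]$ with
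$c<1/2$, Proposition \ref{prop2} and Lemma \ref{lemG}-(1) give
\begin{equation*}
\|(\Sigma^\tau)^{-1/2}\,\delta\Sigma_U\,(\Sigma^\tau)^{-1/2}\|_2^2\lesssim\delta^2V(\lceil2ck_N\rceil+1)\le2c+o(1).
\end{equation*}
For small $c$ the left-hand side bounds the Kullback--Leibler divergence between $\PP_{\tau+2ch}$ and $\PP_\tau$.
By Pinsker's inequality, their total variation distance is then at most $1/2$. The two-point argument completes
the proof. \qed

\subsection{Proof of Theorem \ref{th3}}
(i) Let $\mathsf G(u)=(\Sigma^\tau)^{-1/2}(\Sigma^{\tau+uh}-\Sigma^\tau)(\Sigma^\tau)^{-1/2}$. Then
$\|\mathsf G(u)\|_{\mathrm{op}}\lesssim|\delta|\to0$. Approximate the interval between $\tau+uh$ and $\tau+u'h$ from inside and
outside by unions of sampling intervals. Proposition \ref{prop2} and Lemma \ref{lemG}-(1) give
$\|\mathsf G(u)-\mathsf G(u')\|_2^2/2\to\mathcal V(|u-u'|)$. Polarization, Lemma \ref{lemG}-(2) and the Cram\'er--Wold device
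yield (i).

(ii) We first check that $\wh u$ and $\wt u$ are well defined. For $q\ge1$ we have
$\EE[\mathcal Z(q)^{3/4}]=\ee^{-3\mathcal V(q)/32}$. The supremum of $\mathcal W(u)-\mathcal W(q)$ over $[q,q+1]$ has Gaussian
tails, and its law does not depend on $q$. H\"older's inequality gives
\begin{equation*}
\EE\Bigl[\sup_{q\le|u|\le q+1}\mathcal Z(u)^{1/2}\Bigr]\lesssim\ee^{-q/16}.
\end{equation*}
So $\mathcal Z$ decays exponentially almost surely. By Jensen's inequality, $\int_0^1\mathcal Z$ has all negative moments.
The ratio $\int_{q\le|u|\le q+1}\mathcal Z/\int\mathcal Z$ is at most its own fourth root, so by the Schwarz inequality its
mean decays exponentially in $q$. Hence $\EE[\wt u^2]<\infty$. The maximizer is unique, because a continuous Gaussian
process whose increments have nonzero variances almost surely does not attain its supremum at two points
\cite[Lemma 2.6]{KP}.

By Proposition \ref{prop1}-(c), (d) and Lemma \ref{lemG}-(2), (3), $\mathcal W_N$ converges weakly to $\mathcal W$, uniformly on
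compact sets. Now \eqref{exp}, \eqref{tail} and the continuous mapping theorem give (ii).

(iii) Part (ii) holds along every sequence $\tau_N$, so $\mathcal R(\wt\tau)=\EE[\wt u^2]$. For the lower bound we use the
Bayesian argument of Ibragimov and Has'minskii \cite{IK}. Put $\tau=\tau^*+uh$, with the uniform prior on
$u\in\mathcal U=[-z,z]\cap q^{-1}\mathbb Z$. Clipping $(T-\tau^*)/h$ to $[-z,z]$ shows that the supremum in $\mathcal R(T)$ is at
least the quadratic Bayes risk. The error of the posterior mean is a bounded continuous function of finitely many
likelihood ratios. By (i), applied at each point of $\mathcal U$, the Bayes risk tends to
\begin{equation*}
\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\EE\Biggl[\biggl(
\frac{\sum_{u'\in\mathcal U-u}u'\mathcal Z(u')}{\sum_{u'\in\mathcal U-u}\mathcal Z(u')}\biggr)^2\Biggr].
\end{equation*}
As $q\to\infty$, this tends to $\frac12\int_{-1}^1\EE[\wt u(z,t)^2]\dd t$. Here $\wt u(z,t)$ is defined like $\wt u$, with both
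integrals restricted to $[-z(1+t),z(1-t)]$. As $z\to\infty$, Fatou's lemma gives $\mathcal R(T)\ge\EE[\wt u^2]$. \qed

\subsection{Proof of Theorem \ref{th4}}
Put $x=K^2h$ and $\beta_l=(h/\varepsilon)|l|^{-\alpha}=x(K/|l|)^\alpha$. For $\alpha>0$ put $R=(h/\varepsilon)^{1/\alpha}$, so that
$\beta_l=(R/|l|)^\alpha$ and $x=(R/K)^\alpha$. By \eqref{orders}, we have $b_lk_N\gtrsim k_N\wedge\beta_l$ and
$\mu_lb_lk_N\lesssim\beta_l$ for all $l\in\mathbb K$. Lemma \ref{lemV}-(1) thus gives
\begin{equation}\label{env}
V_l(k_N)\lesssim\beta_l\wedge\beta_l^2,\qquad\text{with $\asymp$ if $|l|\le K$ and $\beta_l\le k_N$.}
\end{equation}
We call a set of indices negligible if it contributes $o(V(k_N))$ to $V(k_N)$. By Lemma \ref{lemV}-(2), it then contributes
$o(V(k_N))$ to each $V(\lfloor uk_N\rfloor)$. By Lemma \ref{lemV}-(1), we have $\mathcal V(u)=u$ if $\{l:b_lk_N\le C\}$ is
negligible for every $C$. Likewise, $\mathcal V(u)=u^2$ if $\{l:b_lk_N\ge c\}$ is negligible for every $c>0$.

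For $\alpha<d$, Lemma \ref{lemV}-(3) gives $K^d(x\wedge x^2)\lesssim\delta^{-2}\lesssim K^dx$. Hence $x\to\infty$ if
$\delta^2K^d\to0$, and $x\to0$ if $\delta^2K^d\to\infty$. For $\alpha>d/2$, \eqref{env} gives $\delta^{-2}\lesssim R^{2\alpha}$, and so
$R\to\infty$.

(i) If $\alpha<d$ and $\delta^2K^d\to0$, then $b_lk_N\gtrsim x\to\infty$ for all $l$. Thus $\mathcal V(u)=u$ and $V(k_N)\sim hI$.
Now let $\alpha\ge d$. The indices with $b_lk_N\le C$ satisfy $|l|\gtrsim R$, so by \eqref{env} they contribute $O(R^d)$.
On the other hand,
\begin{equation*}
V(k_N)\gtrsim R^d\sum_{Rk_N^{-1/\alpha}\le|l|\le R\wedge K}|l|^{-d}.
\end{equation*}
The last sum diverges, because $R\to\infty$, $k_N\to\infty$ and $Rk_N^{-1/\alpha}=K(K^2/N)^{1/\alpha}=o(K)$. Hence
$\mathcal V(u)=u$. If $\alpha>d$, the same indices contribute $O(\sum_{|l|\gtrsim R}\beta_l)=O(R^d)$ to $hI$, so again
$V(k_N)\sim hI$.

(ii) We have $R\to\infty$ and $R/K\to0$. Let $l/R\to\zeta\in(0,\infty)^d$. Then $\mu_l\to1$, $b_l\sim(s_l/v)^{1/2}\to0$ and
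$b_lk_N\to b|\zeta|^{-\alpha}$, where $b=\sigma_0\gamma^{-\alpha/2}$. The function $|\zeta|^{-\alpha}\wedge|\zeta|^{-2\alpha}$ is
integrable because $d/2<\alpha<d$. Put $\Upsilon(t)=t-1+\ee^{-t}$. By Lemma \ref{lemV}-(1), \eqref{env} and dominated
convergence,
\begin{align*}
\frac{V(\lfloor uk_N\rfloor)}{R^d}&\to\frac1{16}\int_{(0,\infty)^d}\Upsilon(2bu|\zeta|^{-\alpha})\dd\zeta
=\frac{\pi^{d/2}(2bu)^{2H}}{2^{d+4}\,\Gamma(1+d/2)}\int_0^\infty\frac{1-\ee^{-t}}{t^{2H}}\dd t .
\end{align*}
The last integral equals $\Gamma(2-2H)/(2H-1)$. Since $R^d=(h/\varepsilon)^{2H}$ and $\delta^2V(k_N)\to1$, both assertions follow.

(iii) This part does not use $\delta\to0$. We have $x\to0$. If $b_lk_N\ge c$ and $|l|>K$, then $|l|/K\gtrsim x^{-1/2}\to\infty$.
These indices are negligible by Lemma \ref{lemV}-(4). If $b_lk_N\ge c$ and $|l|\le K$, then $\beta_l\gtrsim1$. This is eventually
impossible for $\alpha=0$. For $\alpha>0$ such indices contribute $O(\sum_{|l|\lesssim R}\beta_l)=O(R^d)$, whereas
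\begin{equation*}
V(k_N)\gtrsim\sum_{R\le|l|\le K}\beta_l^2\ge R^d\sum_{R\le|l|\le K}|l|^{-d}\asymp R^d\log\frac K{R\vee1}.
\end{equation*}
The logarithm diverges, so $\mathcal V(u)=u^2$.

For $\alpha<d/2$, \eqref{env} and Lemma \ref{lemV}-(4) give $\delta^{-2}\asymp K^dx^2$, which is the stated order of $h$.
For $\alpha=d/2$ they give $\delta^{-2}\asymp R^d\log(K/(R\vee1))$ with $R^d=(h/\varepsilon)^2$. If $R\ge1$, then
$(K/R)^d\asymp\delta^2K^d\log(K/R)$. If $R<1$, then $1\lesssim\delta^{-2}\lesssim\log K$. In both cases
$\log(K/(R\vee1))\asymp\log(\delta^2K^d)$. \qed

\subsection{Proof of Theorem \ref{th5}}
The proof of Theorem \ref{th4}-(iii) gives the order of $h$ and $\delta^2V(\lfloor uk_N\rfloor)\to u^2$. In particular,
$h/\varepsilon\to0$ and $K^2h\to0$. We can therefore choose $C_N\to\infty$ so slowly that $b_lk_N\to0$ uniformly in
$|l|\le C_NK$, and that these $l$ belong to $\mathbb L$. The other indices contribute $o_p(1)$ to $\mathcal W_N(u)$, by Steps 2 and 4
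of the proof of Proposition \ref{prop1} and by Lemma \ref{lemV}-(4). That lemma also gives $\delta^2k_N^2V(1)\to1$.

Let $|l|\le C_NK$ and $|i-i^*|\lesssim k_N$. The bound $O(P_l)$ of Step 2 gives
\begin{equation*}
\var[Z_{l,i}^\circ-Z_{l,i^*}^\circ]\lesssim p_l(0)-p_l(i-i^*)=o(p_l(0)).
\end{equation*}
The right-hand side of \eqref{asym} is $O(rp_l(0))$. Hence Steps 2 and 3, applied to a single $l$, and \eqref{pl} give
\begin{equation*}
\var[Z_{l,i^*}^\circ]=p_l(0)+\frac\delta2\sum_jp_l(j)^2+o(p_l(0))=p_l(0)\Bigl(1+\frac{\delta\mu_l}4+o(1)\Bigr).
\end{equation*}
By Step 4, the covariance of $\mathcal W_N(u)$ and $\mathcal W_N(u')$ is thus $uu'\varsigma_N^2+o(1)$. The quadratic forms in the
retained indices have operator norm $O(\max_lk_Np_l(0))=o(1)$, so Lemma \ref{lemG}-(2) applies. The number $\varsigma_N$ lies
between $1$ and $1+\delta/4$. Along a subsequence with $\varsigma_N\to\varsigma$, the process in \eqref{exp} converges to
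$\varsigma u\zeta-u^2/2$, where $\zeta$ is standard normal. By \eqref{tail}, both $(\wh\tau-\tau)/h$ and $(\wt\tau-\tau)/h$
converge to $\varsigma\zeta$. \qed

\subsection{Auxiliary results}
\begin{lem}\label{lemV}
Under [A2], the relation \eqref{Iorder} holds, and $\sum_{l\in\mathbb K}p_l(0)\asymp\Delta I\gtrsim\Delta K^{d+2}$.
For $l\in\mathbb K$,
\begin{gather}
p_l(j)=\mu_l\frac{b_l}{2-b_l}(1-b_l)^{|j|},\label{pl}\\
\mu_l\asymp1\wedge\Bigl(\frac K{|l|}\Bigr)^{4+2\alpha},\quad
\sqrt{\frac{F_l}v}\asymp\Delta\Bigl(\frac1{\varepsilon|l|^\alpha}+|l|^2\Bigr),\quad
b_l\asymp1\wedge\sqrt{\frac{F_l}v}\gtrsim\Delta(K^2+|l|^2).\label{orders}
\end{gather}
Moreover, the following statements hold uniformly in $l\in\mathbb K$ and $k\ge1$.
\begin{enumerate}
\item[(1)] $V_l(k)\asymp\mu_l^2\{(b_lk)\wedge(b_lk)^2\}$. Also, $V_l(k)\sim k\Delta I_l$ as $b_lk\to\infty$, and $V_l(k)\sim k^2V_l(1)$
as $b_lk\to0$. If $b_l\to0$ and $b_lk\to t$, then $V_l(k)/\mu_l^2\to(2t-1+\ee^{-2t})/16$.
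\item[(2)] $V_l(k)/k$ is nondecreasing in $k$ with limit $\Delta I_l$, and $V_l(k)/k^2$ is nonincreasing.
\item[(3)] $k\Delta I\,(1\wedge k\Delta K^2)\lesssim V(k)\le k\Delta I$ and $V(k)\gtrsim kN^{-1/2}$. For fixed $t>0$,
$V(\lfloor Nt\rfloor)\sim It$.
\item[(4)] $\sum_{|l|>zK}V_l(k)\lesssim z^{d-4-4\alpha}V(k)$ for $z\ge1$, and $\sum_{|l|\le K}V_l(k)\asymp V(k)$.
\end{enumerate}
\end{lem}
\begin{proof}
By the definition of $b_l$, we have $P_l(\omega)=\mu_lb_l^2/|1-(1-b_l)\ee^{\ii\omega}|^2$, which gives \eqref{pl}.
The relations \eqref{orders} follow from $a_l\asymp1$, $1-a_l\asymp\Delta|l|^2$, $s_l\asymp\Delta|l|^{-2\alpha}$ and $v=N\varepsilon^2$.
Thus $p_l(0)\asymp\mu_lb_l$ and $\Delta I_l\asymp\mu_l^2b_l$. Since $2+2\alpha>d$, we have
$\sum_{|l|>K}\mu_lb_l\lesssim\Delta K^{d+2}$. Both $I$ and $N\sum_lp_l(0)$ are therefore of the order of
$\sum_{|l|\le K}N\wedge(\varepsilon|l|^\alpha)^{-1}\gtrsim K^{d+2}$. For $\alpha>0$ the minimum equals $N$ exactly when
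$|l|\le K(K^2/N)^{1/\alpha}$. This and [A2] yield \eqref{Iorder}.

Part (1) follows by summing the geometric series in \eqref{pl}. In (2), the first claim follows from
$V_l(k)/k=\frac12\sum_j(1-|j|/k)_+p_l(j)^2$. For the second, note that $p_l(j)^2$ decreases in $|j|$, and that the proportion of
pairs in $\{1,\ldots,k\}^2$ at distance at least $j$ is nondecreasing in $k$.

Part (3) follows from (1), (2), $b_l\gtrsim\Delta K^2$ and $V(1)\gtrsim b_{1_d}^2\gtrsim1\wedge M^d/(N\eta^2)\gtrsim N^{-1/2}$.
For (4), put $x=k\Delta K^2$. By (1), $V_l(k)\gtrsim x\wedge x^2$ for $|l|\le K$, and
$V_l(k)\lesssim(x\wedge x^2)(K/|l|)^{4+4\alpha}$ for $|l|>K$.
\end{proof}

The next lemma uses the aliasing structure of the discrete sine transform, as in Hildebrandt \cite{Hil}.

\begin{lem}\label{lemZ}
Let $\theta_1=0$. The array $(\wh x_{l,i})$ is an invertible linear transform of the data, and
\begin{equation}\label{alias}
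\wh x_{l,i}=x_l(t_i)\ind_{\{l\in\mathbb K\}}+z_{l,i}+\sqrt v\,\epsilon'_{l,i},\qquad l\in\mathbb M .
\end{equation}
The sequences on the right are mutually independent, and the $\epsilon'_{l,i}$ are independent and standard normal.
The covariance matrix of $z_l$, and its spectral density in the stationary case, are bounded by a multiple of
$(|l|\vee L)^{-2-2\alpha}\lesssim\nu v$. The same bound holds for the contribution of one sampling interval to the trace of this matrix.
\end{lem}
\begin{proof}
The vectors $(M^{-d/2}\phi_l(j/M))_j$, $l\in\mathbb M$, form an orthonormal basis. On the grid, each $\phi_m$ with
$m\in\mathbb N^d$ is either zero or $\pm\phi_l$ for a unique $l\in\mathbb M$. In the latter case $m_k\equiv\pm l_k$ modulo $2M$ for
all $k$. Let $z_{l,i}$ be the signed sum of $x_m(t_i)$ over the $m\notin\mathbb K$ associated with $l$.
For such $m$ we have $1-a_m\gtrsim1$. Together with [A1], this shows that each of the three quantities for $x_m$ is
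$O(|m|^{-2-2\alpha})$. The sum over $m$ has the stated order because $2+2\alpha>d$.
\end{proof}

\begin{lem}\label{lemG}
\begin{enumerate}
\item[(1)] If $0\le A\le B$, then $\|A\|_2\le\|B\|_2$. Consequently, for $A\ge0$, the norm
$\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_2=\|A^{1/2}\Sigma^{-1}A^{1/2}\|_2$ is nonincreasing in $\Sigma>0$.
\item[(2)] Let $\zeta$ be a standard normal vector, and let $\mathsf G$ be symmetric with $\|\mathsf G\|_{\mathrm{op}}\to0$ and
$\|\mathsf G\|_2^2/2\to\varsigma^2$. Then $\mathcal X=(\zeta^\TT\mathsf G\zeta-\mathrm{tr}\,\mathsf G)/2\dto\mathrm N(0,\varsigma^2)$.
The log-likelihood ratio of $\mathrm N(0,\mathrm{Id}+\mathsf G)$ to $\mathrm N(0,\mathrm{Id})$ at $\zeta$ is
$\mathcal X-\varsigma^2/2+o_p(1)$.
\item[(3)] Let $\mathcal X_0=0,\mathcal X_1,\ldots,\mathcal X_k$ be centered polynomials of degree at most two in a Gaussian vector,
with $\var[\mathcal X_i-\mathcal X_j]\lesssim V(|i-j|)$. Then $\PP(\max_i|\mathcal X_i|>z)\lesssim V(k)^2/z^4$. The linear interpolations
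of $i/k\mapsto\mathcal X_i/V(k)^{1/2}$ are tight in $C[0,1]$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (1) follows from $\mathrm{tr}A^2\le\mathrm{tr}AB\le\mathrm{tr}B^2$. For (2), diagonalize $\mathsf G$, with eigenvalues $g_j$.
Apply Lyapunov's theorem, and expand $\frac12\sum_j(g_j\zeta_j^2/(1+g_j)-\log(1+g_j))$ to second order.
In (3), the fourth moment of such a polynomial is at most a universal multiple of its squared variance. By Lemma \ref{lemV}-(2),
$\EE[(\mathcal X_i-\mathcal X_j)^4]\lesssim(|i-j|V(k)/k)^2$. Kolmogorov's criterion gives tightness. A bound
$\EE[(\mathcal X_i-\mathcal X_j)^4]\le(c|i-j|)^2$ implies $\PP(\max_i|\mathcal X_i|>z)\lesssim(ck)^2/z^4$ by \cite[Theorem 10.2]{Bil}.
\end{proof}

\appendix
\section{Appendix: Estimation of the nuisance parameters}\label{secA}
We use the indices $n_0\le i\le2n_0$, on which $\sigma(t)=\sigma_0$ for large $N$. The estimators combine pre-averaging
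\cite{JLMPV} with lagged local averages as instruments, in the spirit of \cite{PR1,PR2}.

Let $n_2=\lfloor N/(\log N)^4\rfloor$, $n_3=\lfloor n_0/n_2\rfloor\asymp(\log N)^3$ and $\varpi_i=\sqrt{2/n_2}\sin(\pi i/n_2)$.
For a sequence $z$, put
\begin{equation*}
\mathcal Q(z)=\frac1{n_3}\sum_{q=0}^{n_3-1}\biggl(\sum_{i=1}^{n_2}\varpi_i\,z_{n_0+qn_2+i}\biggr)^2 .
\end{equation*}
We call the inner sums tapered sums. Let $\wh v=\mathcal Q(\wh x_{(M-1)1_d})$. Let $\wh K$ be the smallest power of two
$k\ge(\log N)^2$ such that $\mathcal Q(\wh x_{k1_d})\le2\wh v$.

Put $n_1=\lceil N/\wh K^2\rceil$ and $\ol x_{l,i}=\wh x_{l,i+1}+\cdots+\wh x_{l,i+n_1}$. We solve the linear system
\begin{equation}\label{IV}
\sum_{\wh K\le|l|\le2\wh K}\binom1{|l|^2/\wh K^2}\sum_{i=n_0}^{2n_0-3n_1}\ol x_{l,i}
\biggl(\ol x_{l,i+n_1}-\ol x_{l,i+2n_1}-\Delta(\theta_2\pi^2|l|^2-\theta_0)\sum_{j=n_1}^{2n_1-1}\ol x_{l,i+j}\biggr)=0
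\end{equation}
for $(\theta_0,\theta_2)$. Projecting the solution onto $\Theta$ gives $(\wh\theta_0,\wh\theta_2)$. Finally, we set
\begin{equation*}
\wh a_l=\exp\bigl(-\Delta(\wh\theta_2\pi^2|l|^2-\wh\theta_0)\bigr),\qquad\wh s_l=\mathcal Q(\wh u_l)-\wh v(1-\wh a_l)^2,
\end{equation*}
with $\wh u_l$ from \eqref{xi}. If one of these steps is not well defined, or if $\wh s_l\le0$ for some $l\in\mathbb L$, the statistics of
Section \ref{sec2} are set to zero. The following proof shows that this has probability tending to zero.

\begin{prop}\label{propA}
Assume [A1], [A2] and $\theta_1=0$. With probability tending to one, $\wh K\asymp K$, $|\wh v/v-1|\le1/\log N$, and for all $l\in\mathbb L$,
\begin{equation*}
|\wh a_l-a_l|\lesssim\Delta\bigl(r|l|^2+1\wedge rK^2\bigr),\qquad
\Bigl|\frac{\wh s_l}{s_l}-1\Bigr|\lesssim\frac{(\log\log N)^{4+2\alpha}}{\log N}.
\end{equation*}
\end{prop}
\begin{proof}
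Steps 1 and 2 use only indices with $|l|\ge(\log N)^2$. For these, the effect of $X_0$ after time $t_{n_0}$ is $O(N^{-\infty})$.
We may thus assume stationarity in these two steps.

\textbf{Step 1:} We treat $\wh v$ and $\wh K$. For $l\in\mathbb K$ we have
$\sum_{i,j}\varpi_i\varpi_ja_l^{|i-j|}\asymp n_2\wedge(1-a_l)^{-1}$. If in addition $|l|\ge(\log N)^2$, Lemma \ref{lemZ} shows that
$\EE[\mathcal Q(\wh x_l)]$ is the sum of $v(1+O(\nu))$ and a term of the exact order $s_l/(1-a_l)^2\asymp v(K/|l|)^{4+2\alpha}$.
For $l=(M-1)1_d$ the mean is $v(1+O(\nu))$.

In both cases the spectral density of $\wh x_l$ is at most a multiple of the mean, so
$\var[\mathcal Q(\wh x_l)]\lesssim\EE[\mathcal Q(\wh x_l)]^2/n_3$. Chebyshev's inequality gives the claim for $\wh v$. It also shows that, with
probability tending to one, $\mathcal Q(\wh x_{k1_d})$ is within $10\%$ of its mean for all the $O(\log N)$ relevant values of $k$.
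Hence $\wh K\asymp K$. As $\wh K$ then has boundedly many possible values, we may treat it as deterministic.

\textbf{Step 2:} We treat $\wh a_l$. Let $c_l(j)$ be the autocovariance of the part of $\ol x_l$ that comes from $x_l$.
For $|l|\asymp K$ and $n_1\le j\le2n_1$, we have $c_l(j)=a_l^{j-n_1}c_l(n_1)\asymp n_1^2K^{-2-2\alpha}\asymp n_1v$. In particular,
\begin{equation}\label{cl}
c_l(n_1)-c_l(2n_1)=(1-a_l)\sum_{j=n_1}^{2n_1-1}c_l(j),\qquad1-a_l=\Delta\lambda_l\bigl(1+O(K^2/N)\bigr).
\end{equation}
At these lags the measurement errors contribute nothing, and aliasing contributes $O(\nu n_1v)$.

Divide \eqref{IV} by $n_0n_1vK^d$, and take $(\theta_0/\wh K^2,\theta_2)$ as the unknown. Up to a fixed invertible diagonal factor,
the mean of the coefficient matrix is an average of the matrices $(1,|l|^2/\wh K^2)^\TT(1,|l|^2/\wh K^2)$ with positive weights of
order one. It therefore has a bounded inverse. By \eqref{cl}, the left-hand side at the true parameter has mean $O(K^2/N)$.

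The $O(K^d)$ sequences $\wh x_l$ involved have a joint spectral density matrix $\lesssim v\,\mathrm{Id}$. By Isserlis' formula,
\begin{equation}\label{IVvar}
\var\biggl[\sum_l\sum_i\ol x_{l,i}\ol x_{l,i+j}\biggr]
\lesssim n_0K^dv^2\int_{-\pi}^\pi\Bigl|\sum_{q=1}^{n_1}\ee^{\ii q\omega}\Bigr|^4\dd\omega\lesssim n_0K^dv^2n_1^3 .
\end{equation}
All normalized coefficients thus fluctuate by $O_p(K^{-1-d/2}(\log N)^{1/2})$. Hence
$|\wh\theta_2-\theta_2|+|\wh\theta_0-\theta_0|/K^2\lesssim r$ with probability tending to one. Since $\wh\theta_0$ is bounded, the claim for
$\wh a_l$ follows, and so does \eqref{ahat}.

\textbf{Step 3:} We treat $\wh s_l$. Let $u_{l,i}=x_l(t_i)-a_lx_l(t_{i-1})+\sqrt v(\epsilon'_{l,i}-a_l\epsilon'_{l,i-1})$.
Since $\varpi_{n_2}=0$, its tapered sums are independent centered Gaussian variables with variance
\begin{equation*}
s_l+v\bigl(1+a_l^2-2a_l\cos(\pi/n_2)\bigr)=F_l\bigl(1+O(K^{-4}(\log N)^8)\bigr).
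\end{equation*}
By the $\chi^2$ tail bound, $\mathcal Q(u_l)=F_l(1+O(1/\log N))$ for all $l\in\mathbb K$, with probability tending to one. Next,
\begin{equation*}
\wh u_{l,i}-u_{l,i}=(a_l-\wh a_l)\wh x_{l,i-1}+(z_{l,i}-a_lz_{l,i-1}).
\end{equation*}
The tapered sums of the last bracket have second moment $O(\nu F_l)$. By [A1], those of $\wh x_{l,i-1}$ have second moment at most
a multiple of
\begin{equation*}
v+\frac{s_l}{1-a_l}\Bigl(n_2\wedge\frac1{1-a_l}\Bigr).
\end{equation*}
By \eqref{ahat}, \eqref{orders} and $1-a_l\gtrsim\Delta$, the product of this quantity and $(\wh a_l-a_l)^2$ is
$O(F_l(r^2+n_2\Delta))=O(F_l(\log N)^{-4})$.

With probability tending to one, the squares of all these Gaussian sums are at most $C\log N$ times their second moments.
Therefore $\mathcal Q(\wh u_l-u_l)\lesssim F_l(\log N)^{-3}$. Since $\mathcal Q^{1/2}$ is a seminorm, $\mathcal Q(\wh u_l)=F_l(1+O(1/\log N))$.
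Also, $\wh v(1-\wh a_l)^2=v(1-a_l)^2+O(F_l/\log N)$. Hence $|\wh s_l/s_l-1|\lesssim1/(\mu_l\log N)$, and \eqref{orders} completes the proof.
\end{proof}

\section{Appendix: Linear parabolic SPDEs with unknown advection}\label{secB}
We replace the eigenfunctions by test functions that vanish near the boundary. Fix a nonzero $\chi\in C_c^\infty(D)$ and put
$\chi_l=\chi\phi_l$. Let $A_\theta^*=-\theta_2\triangle+\theta_1\cdot\nabla-\theta_0$ and $n_1=\lceil N/K^2\rceil$. For a function $f$, we write
\begin{equation*}
Y_i(f)=M^{-d}\sum_{j\in\mathbb M}Y_{i,j}f(j/M),\qquad\ol Y_i=Y_{i+1}+\cdots+Y_{i+n_1}.
\end{equation*}
Let $\mathsf D=(1,-\nabla/K,\triangle/K^2)^\TT$. We define $\wh\theta$ as the projection onto $\Theta$ of the solution of
\begin{equation}\label{IVB}
\sum_{K\le|l|\le2K}\ \sum_{i=n_0}^{2n_0-3n_1}\ol Y_i(\mathsf D\chi_l)
\biggl(\ol Y_{i+n_1}(\chi_l)-\ol Y_{i+2n_1}(\chi_l)-\Delta\sum_{j=n_1}^{2n_1-1}\ol Y_{i+j}(A_\theta^*\chi_l)\biggr)=0 .
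\end{equation}
In \eqref{xi} we now take $\mathbb L=\{l:|l|\le K\}$ and
\begin{equation*}
\wh u_{l,i}=Y_i(\chi_l)-Y_{i-1}(\chi_l-\Delta A_{\wh\theta}^*\chi_l).
\end{equation*}
The filter is computed from the known values $\wh s_l=\Delta|l|^{-2\alpha}$, $\wh a_l=\ee^{-\Delta|l|^2}$ and $\wh v=v$. Then
$\wh s_l\asymp s_l$, $\wh P_l\asymp P_l$ and $\wh I\asymp I$.

\begin{proof}[\bf Proof of Theorem \ref{th6}]
\textbf{Step 1:} We prove the lower bounds. Multiply $Y_{i,j}$ by $\ee^{\kappa^\TT j/(2M)}$. The signal becomes $\sum_lx_l\phi_l$, which
solves an equation without advection and with the same $\lambda_l$. The errors have standard deviations at least $c\eta$ for some
$c>0$. The data can thus be generated from the model without advection and with error level $c\eta$, by adding independent noise.
Replacing $\eta$ by $c\eta$ changes $V$ and $I$ by bounded factors. Theorem \ref{th1}-(iii), applied along subsequences, and Step 4
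of the proof of Theorem \ref{th2} give the lower bounds.

\textbf{Step 2:} We expand the test functions. Let $(\cdot,\cdot)$ be the unweighted inner product of $L^2(D)$. Put
$e_m^*=\ee^{\kappa^\TT y/2}\phi_m$ and $y_{m,i}=Y_i(e_m^*)$. For $f\in C_c^\infty(D)$ we have $Y_i(f)=\sum_m(f,e_m)y_{m,i}$.
Integration by parts gives, for every $p$ and every derivative $\partial^q$ of order $q\le2$,
\begin{equation}\label{decay}
|(\partial^q\chi_l,e_m)|\le C_p|l|^q(1+|l-m|)^{-p}.
\end{equation}
Terms with $|l-m|>K/2$ are thus $O(N^{-\infty})$, and we drop them. The remaining $y_m$ have the form \eqref{alias}, except that the
errors at a given time have a covariance matrix between two multiples of $v\,\mathrm{Id}$. In the stationary case their spectral
density matrix is therefore at most a multiple of $\mathrm{diag}(f_m)$, where $f_m=s_m/(P_m|1-a_m\ee^{\ii\omega}|^2)$.

\textbf{Step 3:} We show that, with probability tending to one,
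\begin{equation}\label{thB}
|\wh\theta_0-\theta_0|/K^2+|\wh\theta_1-\theta_1|/K+|\wh\theta_2-\theta_2|\lesssim r .
\end{equation}
We have $A_\theta^*=-K^2\vartheta^\TT\mathsf D$ with $\vartheta=(\theta_0/K^2,\theta_1/K,\theta_2)$. Divide \eqref{IVB} by $n_0n_1vK^d$, and take
$\vartheta$ as the unknown. Since $(A_\theta^*\chi_l,e_m)=\lambda_m(\chi_l,e_m)$, the relation \eqref{cl} shows that the left-hand side at the
true parameter has mean $O(K^2/N)$. By \eqref{decay} and Schur's test, the sequences $Y_i(\mathsf D\chi_l)$ have a joint spectral density
matrix $\lesssim v\,\mathrm{Id}$. So the bound \eqref{IVvar} applies.

Up to $O(\nu)$, the mean of the coefficient matrix is $K^{-d}$ times a sum of the matrices
$(\mathsf D\chi_l,e_m)(\mathsf D\chi_l,e_m)^\TT$, with positive weights of order one. Since $\sum_m(f,e_m)^2\asymp\|f\|_{L^2}^2$, its quadratic form at
a unit vector $z=(z_0,z_1,z_2)$ is at least $cK^{-d}\sum_l\|z^\TT\mathsf D\chi_l\|_{L^2}^2-o(1)$. Now
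\begin{equation*}
z^\TT\mathsf D\chi_l=\chi\bigl\{(z_0-z_2\pi^2|l|^2/K^2)\phi_l-z_1\cdot\nabla\phi_l/K\bigr\}+O(1/K).
\end{equation*}
By the Riemann--Lebesgue lemma, the functions $\chi\phi_l$ and $\chi\,\partial_k\phi_l/(\pi l_k)$, $1\le k\le d$, are asymptotically orthogonal
as $\min_kl_k\to\infty$, and their norms tend to $\|\chi\|_{L^2}$. The quadratic form is thus bounded away from zero. Hence \eqref{thB}
follows as in Step 2 of the proof of Proposition \ref{propA}.

\textbf{Step 4:} We prove Proposition \ref{prop1}-(b) and $\var[S_J]\lesssim V(k)$ for the modified statistic, with $\asymp$ in place of
$\sim$ in (a). Put $\mathsf C_{lm}=(\chi_l,e_m)$. Then
\begin{gather*}
\wh u_{l,i}=\sum_m\mathsf C_{lm}(y_{m,i}-a_my_{m,i-1})+\sum_m\mathsf R_{lm}\,y_{m,i-1},\\
\mathsf R_{lm}=\mathsf C_{lm}(a_m-1+\Delta\lambda_m)+\Delta\bigl((A_{\wh\theta}^*-A_\theta^*)\chi_l,e_m\bigr).
\end{gather*}
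By \eqref{decay}, \eqref{thB} and the boundedness of $\wh\theta$, we have $|\mathsf R_{lm}|\le C_p\Delta(|l|^2\wedge rK^2)(1+|l-m|)^{-p}$ for
$|l|\le K$. When $l$ is replaced by $m$, each of $s_l$, $|1-a_l\ee^{\ii\omega}|$ and $f_l$ changes at most by a factor $C(1+|l-m|)^C$.

Define $Z^\circ$ as before. The transfer function from $y_m/\sqrt{f_m}$ to $Z_l^\circ/\sqrt{P_l}$ is
\begin{equation*}
P_l^{-1/2}\wh P_l\,\wh s_l^{\,-1/2}\bigl\{\mathsf C_{lm}(1-a_m\ee^{-\ii\omega})+\mathsf R_{lm}\ee^{-\ii\omega}\bigr\}f_m^{1/2}
=O\bigl((1+|l-m|)^{-d-1}\bigr).
\end{equation*}
By Schur's test, the spectral density matrix of $Z^\circ$ for $\delta=0$ is at most a multiple of $\mathrm{diag}(P_l)$. That of its aliasing
part is at most a multiple of $\nu\,\mathrm{diag}(P_l)$. Lemma \ref{lemG}-(1) gives $\var[S_J^\circ]\lesssim V(k)$.

The $j$-th innovation of $x_m$ enters $Z_{l,i}^\circ$ with the coefficient $\wh s_l^{\,-1/2}(\mathsf C_{lm}\wh p_l+q_{lm})(i-j)$, where
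$q_{lm}(j)=\mathsf R_{lm}\sum_{j'\ge1}\wh p_l(j-j')a_m^{j'-1}$. We therefore put
\begin{equation*}
\psi(j)=\frac12\sum_{|l|\le K}\wh p_l(j)^2\sum_m\mathsf C_{lm}^2\frac{s_m}{\wh s_l}.
\end{equation*}
By \eqref{decay} and $\sum_m\mathsf C_{lm}^2\asymp\|\chi_l\|_{L^2}^2\asymp1$, the inner sum is of order one. Hence $\wt V\asymp V$ by Lemma
\ref{lemG}-(1) and Lemma \ref{lemV}-(4). As in \eqref{asym}, dropping the $q_{lm}$ changes $\EE[\xi_i^\circ]-c_N$ by at most a multiple of
\begin{equation*}
|\delta|\sum_{|l|\le K}\sum_m\frac{s_m}{s_l}|\mathsf R_{lm}|\Bigl(|\mathsf C_{lm}|+\frac{|\mathsf R_{lm}|}{1-a_m}\Bigr)\lesssim|\delta|\,r\Delta K^{d+2}.
\end{equation*}
The aliasing terms and the sampling intervals that contain a jump are treated exactly as before. Finally, apart from aliasing terms
of order $N^{-\infty}$,
\begin{equation*}
|\ol Z_{l,i}|\lesssim\sum_m(1+|l-m|)^{-d-1}s_m^{-1/2}(1-a_m)\,a_m^{n_0}\,|x_m(t_{2n_0})| .
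\end{equation*}
By Young's inequality, $\sum_l\ol Z_{l,i}^2$ satisfies the same bound as in Step 4 of the proof of Proposition \ref{prop1}, and so does
$\sum_l\EE[(\ol Z^\circ_{l,i})^2]$. That step transfers the estimates from $Z^\circ$ to $Z$.

\textbf{Step 5:} These estimates and Lemma \ref{lemG}-(3) show, as in the proof of Theorem \ref{th1}, that
\begin{equation*}
T_N=|\delta|N\Psi\,\wh I^{-1/2}\Bigl(\sup_t|G(t)-tG(1)|+o(1)\Bigr)+O_p(1),\qquad N\Psi\asymp\wh I\asymp I .
\end{equation*}
This proves the assertions on $T_N$. Steps 1--3 of the proof of Theorem \ref{th2} also apply. The only changes are that
$\wt V\asymp V$ and that $\wh\delta/\delta=N\Psi/\wh I+o_p(1)$ stays between two positive constants. They affect only the constants in
\eqref{tail}. Hence $\wh\tau-\tau=O_p(h)$ and $\wt\tau-\tau=O_p(h)$.
\end{proof}

\end{document}
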